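# Identifying the Failure Logic of Independent Accelerated Failure Time Mechanisms from Unlabelled Survival Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several disease mechanisms act in one patient, death may follow the first of them, may require several together, or may obey different rules in different hidden subtypes. Survival models for unrecorded causes normally fix this rule in advance. We show that it can be learned from survival times and baseline covariates. The mechanisms follow independent accelerated failure time models with affinely independent slopes and unspecified continuous, strictly increasing error distributions. Their number is unknown, and the covariates need only vary over a small ball. With unlimited follow-up, the entire model is identified. With limited follow-up and analytic error distributions, as in the Weibull and log-normal models, the data still identify the number of mechanisms, their slopes, the minimal lethal combinations and each patient's cause probabilities. Under independent censoring, a smooth covariate density and mild tail bounds, a minimum distance estimator recovers the discrete structure exactly with probability tending to one. It estimates the slopes and smoothly weighted cause-specific burdens at rate $n^{-1/2}$. The condition on the slopes is sharp: every affinely dependent set of slopes admits two different failure rules with the same survival law.

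**Keywords:** multiple causes, sufficient-component causes, coherent systems, nonparametric identification, accelerated failure time model

## 1 Introduction

Knowing that several mechanisms contribute to a disease does not tell us how to treat it. If each is lethal alone, all must be slowed. If two are lethal only together, slowing either one suffices. Rothman (1976) described such alternatives by listing the sufficient causes, that is, the minimal sets of components that produce the outcome. Epidemiological data are generally thought to say little about this list (Thompson, 1991). There are conditions that certify an interaction between observed exposures (VanderWeele and Robins, 2008), but without structural assumptions even basic properties of latent mechanisms are unidentified (Liu, 2026).

Most positive results take the failure rule as known. For the minimum rule with recorded causes, covariates overcome the non-identifiability of Tsiatis (1975); see Heckman and Honoré (1989) and Lee and Lewbel (2013). For unrecorded causes and Gaussian covariates, Cherapanamjeri et al. (2023), Gaitonde and Mossel (2024) and Zhou (2026) recover the slopes under the equivalent maximum rule, the last in polynomial time. Hunter and Young (2012) and Kitamura and Laage (2018) treat the mixture rule with nonparametric errors. In reliability, Meilijson (1981) uses a known system design and an autopsy of the failed components. Jin et al. (2017) allow an unknown design, with identically distributed components and a count of those that failed.

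Our starting point is the competing accelerated failure time (cAFT) model of Wang et al. (2025). It attributes an unlabelled failure to latent mechanisms through patient-specific winning probabilities. Its theory assumes the first-to-fail rule, a parametric error family, the number of mechanisms and the allocation of covariates. Identifiability is itself one of the assumptions. The authors list semiparametric errors and automatic allocation as open directions.

We treat the rule, the error distributions, the number of mechanisms and the allocation as unknown together. To our knowledge, no earlier result identifies an unknown failure rule with nonparametric components from survival times and covariates alone.

There are three contributions. First, Theorem 3.1 proves identification for independent mechanisms with affinely independent slopes and continuous, strictly increasing error distributions. It applies when follow-up is unlimited, and, up to one scale constant per mechanism, when follow-up is limited and the errors are analytic. It needs neither exclusion restrictions nor extreme covariate values. Second, Theorem 3.2 shows that, under further sampling and tail conditions, the structure is selected consistently and the slopes keep the parametric rate. Third, three counterexamples show that the assumptions on the slopes, the follow-up and independence cannot simply be deleted. Theorem 3.3 adds that, with unlimited follow-up, analytic dependence between the errors cannot be mistaken for a different rule of our class.

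Section 2 defines the model. Section 3 gives the estimator and the theorems, Section 4 the counterexamples, and Section 5 some remarks. Appendix A contains the regularity conditions and the proofs.

## 2 Model Specification

Let $X\in\mathbb R^p$, $p\ge1$, be the covariates and write $[L]=\{1,\dots,L\}$. Mechanism $l$ strikes at log-time
$$
Y_l=\beta_l^\top X+\epsilon_l,\qquad l\in[L]. \tag{2.1}
$$
The errors are independent of one another and of $X$. The distribution function $F_l$ of $\epsilon_l$ is unspecified and absorbs the intercept and scale. The nonzero entries of $\beta_l$ give the covariates allocated to mechanism $l$.

A *lethality function* is a nondecreasing map $\pi$ from subsets of $[L]$ to $[0,1]$, with $\pi(\emptyset)=0$ and $\pi([L])=1$. Here $\pi(A)$ is the fraction of patients who cannot survive the set $A$ of strikes. With $V$ uniform on $(0,1)$ and independent of $(X,\epsilon)$, the log survival time is
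$$
Y=\min\big\{y:\ \pi(\{l:Y_l\le y\})\ge V\big\}. \tag{2.2}
$$
Let $K$ be the mechanism whose strike triggers the failure, with ties broken arbitrarily. Some special cases follow.

| Rule | $\pi(A)$ | $Y$ |
|---|---|---|
| First-to-fail (cAFT) | $\mathbb I(A\ne\emptyset)$ | $\min_l Y_l$ |
| Multi-hit | $\mathbb I(\#A\ge k)$ | the $k$-th smallest $Y_l$ |
| Sufficient causes $A_1,\dots,A_r$ | $\mathbb I(A\supseteq A_j\text{ for some }j)$ | $\min_j\max_{l\in A_j}Y_l$ |
| Mixture of subtypes | $\sum_{l\in A}w_l$ | $Y_l$ with probability $w_l$ |

In the third row, pathways that share a mechanism are dependent competing risks. LeBlanc et al. (2006) used similar min–max forms for a regression mean. Any mixture of monotone rules, with subtype independent of $(X,\epsilon)$, is also covered, by averaging the lethality functions.

Put $u_l=y-\beta_l^\top x$, a linear form in $(y,x)$. The conditional distribution function of $Y$ is
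$$
\Psi_\theta(y,x)=\mathbb P(Y\le y\mid X=x)=R\big(F_1(u_1),\dots,F_L(u_L)\big), \tag{2.3}
$$
where $R$ is the multilinear extension of $\pi$ (Owen, 1972):
$$
R(z)=\sum_{A}\pi(A)\prod_{l\in A}z_l\prod_{l\notin A}(1-z_l)=\sum_A m(A)\prod_{l\in A}z_l .
$$
We call $m(A)$ the *interaction coefficients*. They equal $(-1)^{\#A+1}$ for nonempty $A$ under first-to-fail, and vanish for $\#A\ge2$ under a mixture. The *sufficient causes* are the minimal sets with $\pi(A)>0$. Since $\pi(A)=\sum_{B\subseteq A}m(B)$, they are also the minimal sets with $m(A)\ne0$.

A *parameter* is a collection $\theta=(L,(\beta_l),(F_l),\pi)$ in which $0<F_l<1$ on $\mathbb R$ and every mechanism is relevant, meaning that $\pi(A\cup\{l\})>\pi(A)$ for some $A$. Relevance gives
$$
R_l:=\partial R/\partial z_l>0\quad\text{on }(0,1)^L. \tag{2.4}
$$
When ties have probability zero, conditioning on $Y_l$ gives the formula of Barlow and Proschan (1975),
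$$
\mathbb P(Y\in \mathrm dy,\,K=l\mid X=x)=R_l\big(F_1(u_1),\dots,F_L(u_L)\big)\,F_l(\mathrm dy-\beta_l^\top x). \tag{2.5}
$$
Normalising (2.5) over $l$ gives the winning probability $\eta_l(y,x)=\mathbb P(K=l\mid Y=y,X=x)$. Under first-to-fail, this is the ratio of hazards used by Wang et al. (2025).

## 3 Estimation and Identification

### 3.1 Estimation via minimum distance

We observe $n$ independent copies of $(X,Z,\delta)$, where $Z=\min(Y,C)$ and $\delta=\mathbb I(Y\le C)$. The log censoring time $C$ may be infinite. Let $S_C(y)=\mathbb P(C>y)$, and let $\tau=\sup\{y:S_C(y)>0\}$ be the end of follow-up.

Write $S_\theta=1-\Psi_\theta$, and let $\widehat S_C$ be the Kaplan–Meier estimator of $S_C$. In the manner of Wolfowitz (1957), we measure fit by
$$
D_n(\theta)=\sup_{y<\max_iZ_i,\ x\in\mathbb R^p}\left|\frac1n\sum_{i=1}^n\mathbb I(X_i\le x)\Big\{\mathbb I(Z_i>y)-\widehat S_C(y)S_\theta(y,X_i)\Big\}\right|,
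$$
where $X_i\le x$ is read coordinatewise.

### 3.2 Selection

For $r=1,2,\dots$, let $\Theta_r$ consist of the parameters, with any $L$, such that:

1. the Gram matrix of the vectors $(1,\beta_l)$ has smallest eigenvalue at least $1/r$;
2. every slope entry and every $m(A)$ is zero or has absolute value in $[1/r,r]$;
3. for every $l$ and $s\ge0$,
$$
\mathbb E\log(1+|\epsilon_l|)\le r,\qquad \min\{\mathbb P(\epsilon_l\le-s),\mathbb P(\epsilon_l\ge s)\}\ge\exp(-re^{rs}). \tag{3.1}
$$

These classes increase with $r$. As in Donoho (1988), we select the simplest class compatible with the data. Let $\widehat r$ be the least $r$ with $\inf_{\Theta_r}D_n\le n^{-1/2}\log n$. Let $\widehat\theta$ minimise $D_n$ over $\Theta_{\widehat r}$ to within $1/n$. If no $r$ qualifies, define $\widehat\theta$ arbitrarily. No bandwidth or prior allocation is required.

### 3.3 Theoretical Results

Fix an open ball $U\subset\mathbb R^p$, however small, and let $W=(-\infty,\tau)\times U$. Conditions A1–A5 concern the true parameter and are stated in Appendix A.1. Briefly, A1 is affine independence of the slopes, and A2 asks for continuous, strictly increasing $F_l$. Condition A3 holds if $\tau=\infty$ or if the $F_l$ are real-analytic. Condition A4 asks for independent censoring and a smooth positive covariate density on $U$. Condition A5 is the tail bound (3.1).

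**Theorem 3.1 (Identification).** *Let $\theta$ satisfy A1–A3. Let $\theta'=(L',(\beta_k'),(G_k),\pi')$ be any parameter with $\Psi_{\theta'}=\Psi_\theta$ on $W$. Then $L'\ge L$.*

*Suppose also that $L'\le L$, or that the slopes of $\theta'$ are affinely independent. Then $L'=L$ and, after relabelling:*

*(i) $\beta'_l=\beta_l$ for every $l$.*

*(ii) There are constants $a_l>0$ such that $G_l=a_lF_l$ on $u_l(W)$ and $m(A)=m'(A)\prod_{l\in A}a_l$ for all $A$.*

*(iii) The two parameters have the same sufficient causes, the same signs of all interaction coefficients, and the same cause-specific distributions (2.5) on $W$. If $\pi$ and $\pi'$ both take only the values 0 and 1, then $\pi'=\pi$.*

*(iv) If $\tau=\infty$, then $\theta'=\theta$.*

The constants $a_l$ express an ambiguity familiar from cure models. In a mixture, for example, limited follow-up reveals only the products $w_lF_l$. They do not affect the winning probabilities.

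For a weight $\omega\in C_c^\infty(W)$, define the *cause-specific burden*
$$
B_l(\theta;\omega)=\int\mathbb E_\theta\{\omega(Y,x)\,\mathbb I(K=l)\mid X=x\}\,\mathrm dx .
$$
For nonzero $\omega\ge0$, the ratio $B_l/\sum_kB_k$ is the average winning probability over the chosen window of times and covariates.

**Theorem 3.2 (Structure recovery and parametric rate).** *Let the true parameter $\theta_0$ and the design be fixed and satisfy A1–A5. Then $\mathbb P(\widehat L=L)\to1$, and the estimated mechanisms can be labelled so that the following hold.*

*(i) With probability tending to one, $\widehat\theta$ has the true allocation of covariates, the true signs (including zeros) of all $m(A)$, and the true sufficient causes.*

*(ii) For every $l$ and every $\omega\in C_c^\infty(W)$,*
$$
\widehat\beta_l-\beta_l=O_P(n^{-1/2}),\qquad B_l(\widehat\theta;\omega)-B_l(\theta_0;\omega)=O_P(n^{-1/2}).
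$$

*(iii) For every $(y,x)\in W$, the estimate $\mathbb P_{\widehat\theta}(Y\le y,K=l\mid X=x)$ is consistent.*

*(iv) If $\tau=\infty$, then $\widehat\pi\to\pi$ and $\sup_s|\widehat F_l(s)-F_l(s)|\to0$ in probability.*

One may worry that correlated errors could look like an interaction. The next result excludes this for analytic dependence. It covers the correlated normal errors simulated by Wang et al. (2025, Appendix C.2).

**Theorem 3.3 (Analytic dependence).** *Let the data follow (2.1)–(2.2) with relevant mechanisms and affinely independent slopes, but allow the errors to depend on one another. Assume that every subvector of $\epsilon$ has a real-analytic distribution function. Suppose that a parameter $\theta'$, with independent errors and affinely independent slopes, gives the same conditional distribution function on $\mathbb R\times U$. Then $\theta'$ has the true $L$, slopes and $\pi$, up to labels. If the true rule is first-to-fail, the true errors must be independent.*

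## 4 Counterexamples

**Example 1: affine independence is necessary.** Take any affinely dependent slopes. There are disjoint nonempty sets $I,J\subset[L]$ and constants $c_l>0$ with $\sum_{I}c_lu_l=\sum_Jc_lu_l$. Put $c_l=1$ for the remaining indices, and take logistic errors $F_l(s)=1/(1+e^{-c_ls})$. The probability that exactly the set $A$ has struck is
$$
\exp\Big(\sum_{l\in A}c_lu_l\Big)\prod_{l=1}^L\{1-F_l(u_l)\}.
$$
This is the same for $A=I$ and $A=J$, at every $(y,x)$.

Let $\pi$ equal 1 on all proper supersets of $I$ or of $J$, equal $1/2$ at $I$, and vanish elsewhere. Define $\pi'$ by exchanging $I$ and $J$. Both are nondecreasing. Every mechanism is relevant under $\pi$, since adding it to $I$ or removing it from $I$ changes the value, and similarly under $\pi'$. The two rules give the same $\Psi$ on all of $\mathbb R^{1+p}$. Yet $I$ is a sufficient cause only under $\pi$.

For a concrete variant, take $\beta_2=(\beta_1+\beta_3)/2$ and $c=(1,2,1)$. The rules $Y=Y_2$ and $Y=\operatorname{median}(Y_1,Y_2,Y_3)$ differ only by exchanging $\{2\}$ and $\{1,3\}$. A two-out-of-three system therefore imitates a single log-logistic mechanism exactly. This also shows that the restriction on $\theta'$ in Theorem 3.1 is needed.

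**Example 2: A3 cannot be deleted.** Let $Y=\max(Y_1,Y_2)$ with $\beta_1\ne\beta_2$ and Laplace errors, so that $F(s)=e^s/2$ for $s\le0$. Suppose follow-up ends so early that $u_1,u_2<0$ on $W$. Then $\Psi=e^{u_1+u_2}/4$ on $W$. A single mechanism with slope $(\beta_1+\beta_2)/2$ and error distribution $F^2$ gives the same function.

**Example 3: arbitrary dependence destroys identification.** Consider two independent Weibull mechanisms under first-to-fail, with $\beta_1\ne\beta_2$ and survival function $\exp(-e^{u_1}-e^{u_2})$. For $h>0$, define $v_k=y-\beta_k'^\top x$ by
$$
u_1=(1+h)v_1-hv_2,\qquad u_2=(1+h)v_2-hv_1 .
$$
Then $\beta_1'-\beta_2'=(\beta_1-\beta_2)/(1+2h)$. The survival function is $\exp\{-H(e^{v_1},e^{v_2})\}$, where
$$
H(t)=t_1^{1+h}t_2^{-h}+t_2^{1+h}t_1^{-h}
$$
is convex and homogeneous of degree one.

For $x\in U$, the argument lies in a cone $|\log(t_1/t_2)|\le\rho$ with $\rho$ independent of $h$. For small $h$, both entries of $\nabla H$ are positive on this cone. Let $\widetilde H(t)$ be the maximum of $\nabla H(s)^\top t$ over $s$ in the cone. It is convex, homogeneous and increasing, and equals $H$ on the cone. For any such function, $e^{-\widetilde H}$ is a bivariate survival function with exponential margins (Pickands, 1981). Thus two dependent Weibull mechanisms with different slopes give the same law on $\mathbb R\times U$.

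## 5 Concluding Remarks

Under A1–A3, whether independent latent mechanisms compete, cooperate or belong to separate subtypes is determined by the survival law. The winning probabilities are determined too, without assuming either the first-to-fail rule or an error family. Discrete covariates can be accommodated by applying the results within strata.

The asymptotics here keep $p$ and the true parameter fixed. Example 1 shows that structure recovery cannot be uniform as the slopes approach affine dependence. The estimator solves a nonconvex problem, and we establish neither an efficient algorithm nor a limit distribution. It also remains open which error distributions restore identification when the slopes are affinely dependent, as they must be when $L>p+1$.

## Appendix A

### A.1 Regularity Conditions

Let $J_l=u_l(W)$ be the observed range of mechanism $l$. It is an open interval, unbounded below.

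- **A1.** The vectors $(1,\beta_1),\dots,(1,\beta_L)$ are linearly independent.
- **A2.** Each $F_l$ is continuous and strictly increasing on $\mathbb R$.
- **A3.** If $F_l$ is real-analytic on $J_l$, then it is real-analytic on $\mathbb R$.
- **A4.** $C$ is independent of $(X,Y)$. On $U$, the law of $X$ has a positive density $q$ of class $C^p$.
- **A5.** The bounds (3.1) hold for some $r$.

Condition A1 holds if all mechanisms but one have a covariate of their own. It also holds for generic slopes when $L\le p+1$, and in the three simulation designs of Wang et al. (2025). Condition A3 is vacuous when $\tau=\infty$. The Weibull, log-normal and log-logistic models satisfy A2, A3 and A5.

### A.2 Technical Proofs for Identification

Derivatives of nonsmooth functions are distributional, and $\langle\cdot,\cdot\rangle$ denotes the pairing with a test function. A polynomial is *multi-affine* if it has degree at most one in each variable.

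The main idea is that two representations (2.3) in different coordinates force the error distributions to be analytic. The identity between them then extends far outside $W$, where the slopes become visible. Lemmas 1 and 2 give a first-order rigidity property. Lemmas 3 and 4 carry out the main argument.

**Lemma 1.** *Under A2 and A3, there is no $l$ for which every point of $J_l$ has a neighbourhood on which $F_l'$ is a linear combination of $1$, $F_l$, $s$ and $sF_l$.*

*Proof.* Solutions of such a linear differential equation are analytic. So $F=F_l$ would be analytic on $J_l$, and on $\mathbb R$ by A3. The equation from one neighbourhood would then hold everywhere:
$$
F'(s)=c_0+c_1F(s)+s\{c_2+c_3F(s)\}.
$$
The limits of $F'(s)/s$ at $-\infty$ and $+\infty$ are $c_2$ and $c_2+c_3$. Both vanish because $F'$ is integrable. The limits of $F'$ are then $c_0$ and $c_0+c_1$, which vanish for the same reason. Hence $F'=0$, a contradiction. $\square$

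By A1, we can complete $u_1,\dots,u_L$ to linear coordinates on $\mathbb R^{1+p}$. Let $\partial_l$ denote differentiation in $u_l$. For fixed $l$, write a point as $(s,w)$, with $s=u_l$ and $w$ the other $p$ coordinates. Then
$$
\Psi_\theta(s,w)=a(w)+F_l(s)\,b(w),\qquad b>0. \tag{A.1}
$$
An *$l$-test* is a product $\varphi(s)\chi(w)$ of smooth functions, compactly supported in a box $I\times B\subset W$, such that
$$
\int\varphi=\int\varphi F_l=0,\qquad\int\chi b=0 .
$$

**Lemma 2.** *Assume A1–A3. Let $e_1,\dots,e_L$ be linear forms in $x$, and put $\Gamma=\sum_je_j\,\partial_j\Psi_\theta$. If $\Gamma$ vanishes on every $l$-test for every $l$, then all $e_j$ are zero.*

*Proof.* Fix $l$ and write $e_j=c_js+\widetilde e_j(w)$. For $j\ne l$, we have $\partial_j\Psi_\theta=\partial_ja+F_l\,\partial_jb$. Also $\partial_l\Psi_\theta=F_l'b$. For an $l$-test, the three vanishing integrals therefore leave
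$$
0=\langle F_l',\varphi\rangle\int\widetilde e_lb\chi+\sum_{j\ne l}c_j\Big\{\langle\partial_ja,\chi\rangle\int s\varphi+\langle\partial_jb,\chi\rangle\int sF_l\varphi\Big\}.
$$
Suppose $\widetilde e_l\ne0$. On any box, $b$ and $\widetilde e_lb$ are linearly independent. We can thus choose $\chi$ with $\int b\chi=0$ and $\int\widetilde e_lb\chi=1$.

For suitable constants $\gamma_0,\gamma_1$, the distribution $F_l'+\gamma_0s+\gamma_1sF_l$ then vanishes on every $\varphi\in C_c^\infty(I)$ orthogonal to $1$ and $F_l$. It is therefore a linear combination of $1$ and $F_l$ on $I$. The intervals $I$ cover $J_l$, contradicting Lemma 1.

Thus $e_l=c_lu_l$. Since $e_l$ does not involve $y$, we get $c_l=0$. $\square$

The next lemma uses integration to gain regularity, a classical method for functional equations (Járai, 2005). A related analyticity phenomenon occurs for the addition formula of theta functions (Bonk, 1997).

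**Lemma 3.** *Let $(u_l)$ and $(v_k)$ be linear coordinate systems on $\mathbb R^d$, with no $u_l$ proportional to any $v_k$. Suppose that, on an open set $\Omega$,*
$$
\Psi:=R\big(f_1(u_1),\dots,f_d(u_d)\big)=Q\big(g_1(v_1),\dots,g_d(v_d)\big).
$$
*Here $R,Q$ are multi-affine and the $f_l,g_k$ are nondecreasing. Assume that, for each $l$, either $f_l$ is constant or $R_l(f(u))>0$ on $\Omega$. Assume the same for $g_k$ and $Q_k$. Then each $f_l$ is real-analytic on $u_l(\Omega)$.*

*Proof.* We first prove smoothness. Say that a function has order $N$ if its derivatives up to order $N$ are locally finite signed measures on its range, $u_l(\Omega)$ or $v_k(\Omega)$. Monotone functions have order one.

Suppose that every $g_k$ has order $N$. For $k\ne k'$ and $i,j\le N$, the derivative $\partial_{v_k}^i\partial_{v_{k'}}^j\Psi$ is a sum of tensor products of measures. It is therefore a locally finite measure on $\Omega$.

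Fix a nonconstant $f_l$. Write the $u$-coordinates as $(s,w)$ with $s=u_l$, and take a box $I\times B\subset\Omega$. For nonzero $\chi\ge0$ in $C_c^\infty(B)$,
$$
\int\Psi(s,w)\chi(w)\,\mathrm dw=c_0+c_1f_l(s),\qquad c_1>0 .
$$
The form $u_l$ involves at least two coordinates $v_k,v_{k'}$. Suitable multiples of $\partial_{v_k}$ and $\partial_{v_{k'}}$ thus have the form
$$
\mathcal A=\partial_s+\mathcal A',\qquad\mathcal B=\partial_s+\mathcal B',
$$
where $\mathcal A',\mathcal B'$ are constant vector fields in $w$. Expand $\partial_s^{2N}=(\mathcal A-\mathcal A')^N(\mathcal B-\mathcal B')^N$ and integrate by parts in $w$. For $\varphi\in C_c^\infty(I)$,
$$
c_1\langle f_l^{(2N)},\varphi\rangle=\sum_{i,j\le N}\binom Ni\binom Nj\Big\langle\mathcal A^i\mathcal B^j\Psi,\ \varphi\cdot(\mathcal A')^{N-i}(\mathcal B')^{N-j}\chi\Big\rangle .
$$
For $\varphi$ supported in a fixed compact set, the right side is bounded by a constant times $\sup|\varphi|$. So $f_l$ has order $2N$. The same argument applies with the two representations exchanged. Iterating, all the functions are smooth.

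We now derive differential equations. For nonconstant $f_l$, compute $\mathcal A\mathcal B\,\partial_{u_l}\Psi$ from both representations. The first has $\partial_{u_l}\Psi=f_l'R_l$. It gives $f_l'''R_l$ plus a polynomial in the $f_j$ and their first two derivatives. In the second, $\mathcal A\mathcal B\Psi$ is a constant multiple of $g_k'g_{k'}'\,\partial^2Q/\partial z_k\partial z_{k'}$. One further differentiation produces derivatives of order at most two.

Thus $f_l'''R_l$ is a polynomial in the quantities
$$
f_j(u_j),\ f_j'(u_j),\ f_j''(u_j),\ g_j(v_j),\ g_j'(v_j),\ g_j''(v_j),\qquad j\le d. \tag{A.2}
$$
By symmetry, so is $g_k'''Q_k$ for nonconstant $g_k$. Constant functions have third derivative zero.

Through any point of $\Omega$, choose a line on which every $u_j$ and every $v_j$ varies. Along it, the vector (A.2) solves an autonomous differential equation with rational right side and nonvanishing denominators. Solutions of analytic differential equations are analytic, which proves the lemma. $\square$

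**Lemma 4.** *Let $(u_l)$ and $(v_k)$ be linear coordinate systems on $\mathbb R^d$, and let $\Psi$ be real-analytic on $\mathbb R^d$. Suppose that, for some set function $h$,*
$$
\lim_{\lambda\to\infty}\Psi(\lambda\xi)=h(\{l:u_l(\xi)>0\})
$$
*whenever all $u_l(\xi)\ne0$. Suppose also that, on some nonempty open set, $\Psi=Q(g_1(v_1),\dots,g_d(v_d))$ with $Q$ multi-affine. If $h(A\cup\{l\})\ne h(A)$ for some $A$, then $u_l$ is proportional to some $v_k$.*

*Proof.* Suppose instead that $u_l$ involves two coordinates $v_k$ and $v_{k'}$. Write the $v$-coordinates as $(t,w)$ with $t=v_k$. For an interval $I=[t,t']$, put $\Delta(I,w)=\Psi(t',w)-\Psi(t,w)$.

On a small box, $\Delta(I,w)$ is a function of $I$ times a function of $w$. Hence, on that box,
$$
\Delta(I,w)\,\Delta(I',w')=\Delta(I,w')\,\Delta(I',w). \tag{A.3}
$$
Both sides are analytic in $w,w'$ and the four endpoints, so (A.3) holds everywhere. Scaling by $\lambda\to\infty$, it also holds for the limit function, provided the points involved avoid the hyperplanes $u_j=0$.

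Choose a point with $u_l=0$, with $u_j>0$ for $j\in A$, and with all other $u_j<0$. Near it, the limit function is $h(A)+\kappa\,\mathbb I(u_l>0)$ with $\kappa\ne0$. Take nearby $w,w'$ that differ only in $v_{k'}$. The lines $t\mapsto(t,w)$ and $t\mapsto(t,w')$ cross $u_l=0$ at different values of $t$. Let $I,I'$ be small disjoint intervals centred at these two values. Then (A.3) reads $\kappa^2=0$, a contradiction. $\square$

***Proof of Theorem 3.1.*** Write $v_k=y-\beta_k'^\top x$, let $Q$ be the multilinear extension of $\pi'$, and let $\Psi$ be the common function on $W$.

*Step 1: dimension.* Let $\xi$ be a vector with $v_k(\xi)=0$ for all $k$. Then $\Psi$ is constant in direction $\xi$, so $\sum_lu_l(\xi)\partial_l\Psi=0$ on $W$. Lemma 2 with $e_l=u_l(\xi)x_1$ gives $u_l(\xi)=0$ for all $l$. Every $u_l$ therefore lies in the span of the $v_k$, and $L'\ge L$. If $L'\le L$, the $v_k$ must be linearly independent.

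Under either additional hypothesis, we may now work on the open convex set $\Omega=v(W)\subset\mathbb R^{L'}$. Complete $u_1,\dots,u_L$ to coordinates on $\mathbb R^{L'}$. To each added coordinate attach a constant function, on which $R$ does not depend.

*Step 2: a minimal block.* Call a nonzero subspace a *block* if it is spanned by some of the vectors $\partial_{u_l}$ and also by some of the vectors $\partial_{v_k}$. Call $l\le L$ *matched* if $u_l$ is proportional to some $v_k$. The two forms are then equal, since both have coefficient one on $y$.

Let $\mathcal M_0$ be the common kernel of the matched forms. We claim that $\mathcal M_0=\{0\}$. Otherwise $\mathcal M_0$ is a block, and it contains a minimal block $\mathcal M$.

The function $\Psi$ is not constant in any direction $\partial_{v_k}$. Indeed $Q_k>0$, and $G_k$ is nonconstant on $v_k(W)$ because it is positive and tends to zero at $-\infty$. Hence $\mathcal M$ contains $\partial_{u_l}$ for some $l\le L$. This $l$ is unmatched, since $\mathcal M\subseteq\mathcal M_0$.

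*Step 3: the case $\dim\mathcal M=1$.* Here $\partial_{u_l}$ is parallel to some $\partial_{v_k}$. Write the $v$-coordinates as $(t,w)$ with $t=v_k$. Then $u_l=ct+\ell(w)$, with $c\ne0$ and a linear form $\ell\ne0$. All other $u_j$ depend only on $w$. On a box around any point $z\in\Omega$,
$$
a(w)+b(w)F_l(ct+\ell(w))=\widetilde a(w)+\widetilde b(w)G_k(t),\qquad b,\widetilde b>0 .
$$
Comparing different values of $w$ shows that all small translates of $F_l$ lie in $\operatorname{span}\{1,F_l\}$ on an interval around $u_l(z)$. So do its difference quotients, and hence its derivative. Since $z$ is arbitrary, this contradicts Lemma 1.

*Step 4: the case $\dim\mathcal M\ge2$.* The forms whose coordinate vectors span $\mathcal M$ give two coordinate systems on $\mathcal M$. All other forms vanish on it. No coordinate of one system is proportional to a coordinate of the other, since their common kernel would be a smaller block.

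Apply Lemma 3 on each slice $(z+\mathcal M)\cap\Omega$, using (2.4). For every $j\le L$ with $\partial_{u_j}\in\mathcal M$, it shows that $F_j$ is analytic near $u_j(z)$. As $z$ is arbitrary, $F_j$ is analytic on $J_j$, and on $\mathbb R$ by A3.

Fix $z$. The function $\xi\mapsto R(F_1(u_1(z+\xi)),\dots,F_L(u_L(z+\xi)))$ is now analytic on all of $\mathcal M$. Its limit along rays is obtained by setting the block variables of $R$ to 0 or 1, with the others frozen at $F_j(u_j(z))$. As a function of the block variables, $R_l$ is multi-affine and positive inside the cube. It is therefore nonzero at some vertex.

Lemma 4 now makes $u_l$ proportional on $\mathcal M$ to one of the $v_k$, a contradiction. Hence $\mathcal M_0=\{0\}$. The matched forms span a space of dimension $L'\ge L$, which proves $L'=L$ and (i).

*Step 5: the rule and the errors.* Relabel so that $u=v$. On any box in $\Omega$,
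$$
\{G_l(s')-G_l(s)\}\,Q_l(G(u))=\{F_l(s')-F_l(s)\}\,R_l(F(u)).
$$
The ratio $R_l(F(u))/Q_l(G(u))$ does not depend on $u_l$. Since $F_l$ is strictly increasing, the display shows that it does not depend on the other coordinates either. It is locally constant, and so equals a constant $a_l>0$ on the connected set $\Omega$.

It follows that $G_l-a_lF_l$ is constant on $J_l$. Its limit at $-\infty$ is zero, so $G_l=a_lF_l$ there. By A2, the identity $R(z)=Q(a_1z_1,\dots,a_Lz_L)$ holds on an open set, and hence as an identity of polynomials. This proves (ii).

Part (ii) preserves the signs of all $m(A)$ and thus the sufficient causes. These determine a lethality function with values in $\{0,1\}$. Also $Q_l\,\mathrm dG_l=R_l\,\mathrm dF_l$ on $W$, so (2.5) is preserved. This proves (iii). If $\tau=\infty$, letting $s\to\infty$ gives $a_l=1$, which proves (iv). $\square$

***Proof of Theorem 3.3.*** The true conditional distribution function is
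$$
\Psi=\sum_Am(A)\,\mathbb P(\epsilon_l\le u_l\text{ for all }l\in A).
$$
It is analytic on $\mathbb R^{1+p}$, and its limit along rays is $\pi(\{l:u_l>0\})$. Complete both $(u_l)$ and $(v_k)$ to coordinate systems. By Lemma 4, each $u_l$ with $l\le L$ is proportional to some $v_k$.

This $v_k$ is not an added coordinate. Otherwise $\Psi$ would be constant in direction $\partial_{v_k}$ on $\mathbb R\times U$, hence everywhere, whereas its limit jumps across $u_l=0$. So each $u_l$ equals one of the forms of $\theta'$. There are no further forms in $\theta'$, because $\Psi$ would be constant in the corresponding direction, while $Q_k>0$ and $G_k$ is nonconstant. Thus $u=v$ after relabelling.

Locally, $G_l$ is an affine function of the restriction of $\Psi$ to a line in direction $\partial_{u_l}$. It is therefore analytic on $\mathbb R$, and $\Psi=Q(G(u))$ holds everywhere. Limits along rays give $\pi'=\pi$. Under first-to-fail, the identity reads $\mathbb P(\epsilon_l>u_l\text{ for all }l)=\prod_l\{1-G_l(u_l)\}$ on $\mathbb R^L$, which is independence. $\square$

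### A.3 Technical Proofs for Estimation

Write $\Psi_0=\Psi_{\theta_0}$. For $y_0<\tau$, define
$$
d_{y_0}(\theta)=\sup_{y\le y_0,\ x}\big|\mathbb E\big[\mathbb I(X\le x)\{\Psi_\theta(y,X)-\Psi_0(y,X)\}\big]\big| .
$$
Every $g\in C_c^p(\mathbb R^p)$ satisfies $g(x')=(-1)^p\int\mathbb I(x'\le x)\,\partial_{x_1}\cdots\partial_{x_p}g(x)\,\mathrm dx$. Apply this to $g=\omega(y,\cdot)/q$ and integrate over $y$. For smooth $\omega$ supported in a fixed compact subset of $(-\infty,y_0]\times U$, we obtain
$$
|\langle\Psi_\theta-\Psi_0,\omega\rangle|\le c\,\|\omega\|_{C^p}\,d_{y_0}(\theta), \tag{A.4}
$$
with $c$ independent of $\theta$ and $\omega$.

The next lemma plays the role of the inverse inequalities used for parametric mixtures by Chen (1995). Here a determinant identity removes the unknown error distributions and the unknown rule.

**Lemma 5.** *Under A1–A4, there are $y_0<\tau$, $\rho>0$ and $c<\infty$ with the following property. Every parameter $\theta'$ with $L$ mechanisms and $\|\beta'-\beta\|\le\rho$ satisfies $\|\beta'-\beta\|\le c\,d_{y_0}(\theta')$.*

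*Proof.* Otherwise there are $y_n\uparrow\tau$ and parameters $\theta_n$ such that
$$
0<t_n:=\|\beta^{n}-\beta\|\to0,\qquad d_{y_n}(\theta_n)=o(t_n).
$$
Along a subsequence, $(\beta^n_l-\beta_l)/t_n\to\gamma_l$, with not all $\gamma_l$ zero.

Let $u_l^n=y-\beta_l^{n\top}x$. For large $n$, let $\Lambda_n$ be the linear map of $\mathbb R^{1+p}$ that satisfies $u_l^n\circ\Lambda_n=u_l$ and preserves the added coordinates. Then $\Lambda_n=\mathrm{Id}+t_nE+o(t_n)$, where $u_l\circ E=\gamma_l^\top x$. Put $\widetilde\Psi_n=\Psi_{\theta_n}\circ\Lambda_n$.

For $\omega\in C_c^\infty(W)$, set $\omega_n=|\det\Lambda_n|^{-1}\omega\circ\Lambda_n^{-1}$. A change of variables gives
$$
\langle\widetilde\Psi_n-\Psi_0,\omega\rangle=\langle\Psi_{\theta_n}-\Psi_0,\omega_n\rangle+\langle\Psi_0,\omega_n-\omega\rangle .
$$
The first term is $o(t_n)$ by (A.4). In the second, $(\omega_n-\omega)/t_n$ converges uniformly to $-\operatorname{div}\{\omega(z)Ez\}$, with supports in a fixed compact set. Hence
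$$
\langle\widetilde\Psi_n,\omega\rangle=\langle\Psi_0,\omega\rangle+t_n\langle\Gamma,\omega\rangle+o(t_n),\qquad\Gamma=\sum_j(\gamma_j^\top x)\,\partial_j\Psi_0 . \tag{A.5}
$$

Take an $l$-test $\varphi\chi$. On the same box, choose $\varphi_0$ with $\int\varphi_0=0$ and $\int\varphi_0F_l\ne0$, which A2 allows. Choose also a nonzero $\chi_0\ge0$. By construction, $\widetilde\Psi_n$ has the form $a_n(w)+F_l^n(s)b_n(w)$ in the true coordinates. Since $\varphi$ and $\varphi_0$ integrate to zero,
$$
\langle\widetilde\Psi_n,\varphi\chi\rangle\,\langle\widetilde\Psi_n,\varphi_0\chi_0\rangle=\langle\widetilde\Psi_n,\varphi\chi_0\rangle\,\langle\widetilde\Psi_n,\varphi_0\chi\rangle .
$$
By (A.1), $\Psi_0$ vanishes on $\varphi\chi$, $\varphi\chi_0$ and $\varphi_0\chi$, but not on $\varphi_0\chi_0$. By (A.5), the right side is $O(t_n^2)$, while the left side is
$$
t_n\langle\Gamma,\varphi\chi\rangle\langle\Psi_0,\varphi_0\chi_0\rangle+o(t_n).
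$$
Thus $\Gamma$ vanishes on every $l$-test. Lemma 2 gives $\gamma_l=0$ for all $l$, a contradiction. $\square$

***Proof of Theorem 3.2.*** Probabilities are outer probabilities where measurability is in question. Let $\mathbb P_n$ denote the empirical measure.

*Step 1: stochastic bounds.* Every parameter in $\bigcup_r\Theta_r$ has $L\le p+1$. By (2.2), $S_\theta(y,\cdot)$ is an average over $(\epsilon,V)$ of indicators of Boolean combinations of at most $p+1$ half-spaces. These sets, intersected with orthants, form a Vapnik–Chervonenkis class. The uniform empirical deviation over such a class is $O_P(n^{-1/2})$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Averaging cannot increase it, so
$$
\sup_{\theta,y,x}\big|(\mathbb P_n-\mathbb P)\,\mathbb I(X\le x)S_\theta(y,X)\big|=O_P(n^{-1/2}). \tag{A.6}
$$
The same rate holds for the indicators $\mathbb I(X\le x,Z>y)$.

Bitouzé et al. (1999) prove the following for the Kaplan–Meier estimator $\widehat F$ of a distribution function $F$, under independent censoring with distribution function $G$:
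$$
\mathbb P\big\{\sqrt n\,\|(1-G)(\widehat F-F)\|_\infty>\lambda\big\}\le2.5\,e^{-2\lambda^2+c\lambda},
$$
where $c$ is an absolute constant. Since $Y$ is continuous and independent of $C$, we may exchange their roles. This gives
$$
\sup_y\,\mathbb P(Y>y)\,|\widehat S_C(y)-S_C(y)|=O_P(n^{-1/2}). \tag{A.7}
$$
Now $\mathbb P(X\le x,Z>y)=S_C(y)\,\mathbb E\{\mathbb I(X\le x)S_{\theta_0}(y,X)\}$, and the last expectation is at most $\mathbb P(Y>y)$. The preceding bounds therefore give $D_n(\theta_0)=O_P(n^{-1/2})$.

Fix $y_0<\tau$. With probability tending to one, $\max_iZ_i>y_0$ and $\widehat S_C(y_0)\ge S_C(y_0)/2$. Subtracting the expressions inside $D_n(\theta)$ and $D_n(\theta_0)$, and using (A.6), we then get
$$
d_{y_0}(\theta)\le\frac{2D_n(\theta)}{S_C(y_0)}+O_P(n^{-1/2}), \tag{A.8}
$$
uniformly over $\theta\in\bigcup_r\Theta_r$.

*Step 2: compactness.* Give the error distributions the weak topology, and treat different values of $L$ as separate components. The moment bound in (3.1) gives tightness, and both bounds in (3.1) pass to weak limits. The signs of the slope entries and of the $m(A)$ are locally constant on $\Theta_r$. Relevance also passes to limits, since $l$ is relevant exactly when $m(A)\ne0$ for some $A\ni l$. Thus $\Theta_r$ is compact.

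Call $\theta$ *equivalent* to $\theta_0$ if, almost surely, $\Psi_\theta(y,X)=\Psi_0(y,X)$ for all $y<\tau$. By A1 and A5, $\theta_0$ lies in some $\Theta_r$. Let $r_0$ be the least $r$ for which $\Theta_r$ contains an equivalent parameter. Let $\Theta^*$ be the set of equivalent parameters in $\Theta_{r_0}$.

We claim that, for every open neighbourhood $\mathcal N$ of $\Theta^*$ in $\Theta_{r_0}$, there is $y_0<\tau$ with
$$
\inf_{\theta\in\Theta_{r_0}\setminus\mathcal N}d_{y_0}(\theta)>0 . \tag{A.9}
$$
Otherwise there are $y_n\uparrow\tau$ and $\theta_n\to\theta\notin\mathcal N$ with $d_{y_n}(\theta_n)\to0$. For each $x$, we have $\Psi_{\theta_n}(y,x)\to\Psi_\theta(y,x)$ for all but countably many $y$. By Fubini's theorem and dominated convergence, for almost every $y<\tau$,
$$
\mathbb E[\mathbb I(X\le x)\{\Psi_\theta(y,X)-\Psi_0(y,X)\}]=0\quad\text{for all }x .
$$
Right continuity in $y$ then gives $\theta\in\Theta^*$, a contradiction.

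For $\theta\in\Theta^*$, A4 gives $\Psi_\theta=\Psi_0$ almost everywhere on $W$. Both functions are continuous under approach from the open cone in which all their forms $y-\beta^\top x$ increase. Equality therefore holds everywhere on $W$, and Theorem 3.1 applies to each member of $\Theta^*$.

*Step 3: selection and consistency.* A fixed member of $\Theta^*$ almost surely has the same value of $D_n$ as $\theta_0$. So $\inf_{\Theta_{r_0}}D_n=O_P(n^{-1/2})$, and $\mathbb P(\widehat r\le r_0)\to1$. If $r_0>1$, apply (A.8) and (A.9) with $\mathcal N=\Theta_{r_0}\setminus\Theta_{r_0-1}$ to get $\mathbb P(\widehat r<r_0)\to0$. Hence $D_n(\widehat\theta)=O_P(n^{-1/2})$, and (A.8) yields
$$
d_{y_0}(\widehat\theta)=O_P(n^{-1/2})\qquad\text{for every }y_0<\tau . \tag{A.10}
$$
By (A.9), $\widehat\theta$ lies in any given neighbourhood of $\Theta^*$ with probability tending to one. Theorem 3.1 then gives $\mathbb P(\widehat L=L)\to1$. Label each estimated mechanism by the nearest true slope; then $\widehat\beta\to\beta$ in probability. Part (i) follows from Theorem 3.1 and the local constancy of the signs.

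If $\tau=\infty$, then $\Theta^*$ consists of relabellings of $\theta_0$. Weak convergence to a continuous distribution function is uniform, so (iv) follows.

For (iii), fix $(y,x)\in W$ and let $\theta_n\to\theta\in\Theta^*$. Couple the errors so that they converge almost surely, and use the same $V$. By Theorem 3.1(ii), the strike times under $\theta$ have no atoms below $\tau$. Almost surely they have no ties there, none equals $y$, and $V$ differs from every value of the lethality function. The indicators of $\{Y\le y,K=l\}$ therefore converge. So the cumulative incidence is continuous at every point of $\Theta^*$, where it has its true value by Theorem 3.1(iii). This proves (iii).

*Step 4: rates.* Lemma 5 and (A.10) give $\widehat\beta-\beta=O_P(n^{-1/2})$.

Let $\xi_l(\beta)$ be the shortest vector with $u_j(\xi_l)=\mathbb I(j=l)$ for all $j$. By A1, it is a smooth function of $\beta$ near the truth. When the slopes are distinct, ties have probability zero for almost every $x$. Equations (2.3) and (2.5) thus give
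$$
B_l(\theta;\omega)=\langle\partial_{\xi_l(\beta)}\Psi_\theta,\omega\rangle=-\langle\Psi_\theta,\partial_{\xi_l(\beta)}\omega\rangle .
$$
By (A.4), for a suitable $y_0<\tau$ and with probability tending to one,
$$
|B_l(\widehat\theta;\omega)-B_l(\theta_0;\omega)|\le c\,\{d_{y_0}(\widehat\theta)+\|\widehat\beta-\beta\|\}.
$$
The right side is $O_P(n^{-1/2})$, which proves (ii). $\square$
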